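# Sequential Partial Update LMS Converges in Mean Square Whenever LMS Does, for Independent Circular Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Godavarti and Hero proved, under the independence assumption, that the Sequential Partial Update LMS algorithm (S-LMS) converges in the mean whenever LMS does. This paper establishes the corresponding statement in mean square. For independent, identically distributed (i.i.d.) circular Gaussian input vectors, any positive definite correlation matrix, and any partition of the coefficients updated cyclically, S-LMS converges in mean square at every step size at which LMS does. Its misadjustment never exceeds that of LMS, and is strictly smaller unless the correlation matrix is block diagonal. A bound on the mean-square rate per cycle is obtained that does not depend on the number of subsets. For the same inputs, the exact stability condition and misadjustment of the Stochastic Partial Update LMS algorithm (SPU-LMS) are derived. For i.i.d. non-Gaussian inputs satisfying a fourth-moment bound, S-LMS converges on one quarter of the step-size range that this bound guarantees for LMS. Examples show that the main result fails if either the Gaussian hypothesis or the cyclic schedule is dropped.**

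***Index Terms*—Lyapunov equation, mean-square stability, misadjustment, partial update LMS algorithms, random updates, sequential algorithm.**

## I. Introduction

In a long least mean-squares (LMS) filter, much of the arithmetic and memory traffic is spent on updating the coefficients. Partial update algorithms lower this cost by dividing the $N$ coefficients into $P$ subsets and adapting one subset per iteration [5], [6]. S-LMS visits the subsets in turn, and SPU-LMS [8] draws them at random. A designer who makes this substitution needs to know whether a step size $\mu$ that was safe for LMS is still safe.

Godavarti and Hero [8, Th. 2] answered this question for the first moment: for stationary signals, under the independence assumption, convergence of LMS in the mean implies that of S-LMS. The usable step size, however, is set by the second moment. For white Gaussian input, the mean-square range of LMS is smaller than its range of convergence in the mean by a factor of about $N$.

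Less is known about the second moment. Douglas [6] found that the convergence conditions of S-LMS agree with those of LMS under a small step-size assumption. The moment bounds for S-LMS in [8] allow dependent inputs but hold only below an unspecified step size. The exact analysis of SPU-LMS in [8] requires a block diagonal correlation matrix $R$. Chan *et al.* [4] derived mean-square expressions for normalized variants. Vahidpour *et al.* [13], working with widely linear filters, gave a stability test in terms of Kronecker products. They also found, under a separation approximation, that partial and full updates have the same excess error. We know of no earlier result that compares S-LMS with LMS over the whole mean-square range for general $R$.

The mean recursion of S-LMS is a relaxed block Gauss–Seidel iteration, whose rate has been studied closely by Oswald [10], Oswald and Zhou [11], and Sun and Ye [12]. We borrow the classical matrix splitting used in that literature. Those results concern a deterministic iteration and do not account for the gradient noise that decides mean-square stability.

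Throughout this paper the input vectors are i.i.d., which is the usual exact form of the independence assumption. The contributions are as follows.

- For circular Gaussian inputs, which is the signal model of [8], mean-square convergence of LMS is shown to imply that of S-LMS, with no larger misadjustment (Theorem 2).
- For the same inputs, the mean-square error is shown to decay per cycle at a rate of order $\mu\lambda_{\min}(R)$ times the stability margin of LMS, uniformly in $N$ and $P$ (Theorem 3).
- For non-Gaussian inputs with a fourth-moment bound, an explicit stable range is given that is within a factor of four of the best possible under that bound (Theorem 4).
- The block diagonal hypothesis is removed from the Gaussian analysis of SPU-LMS (Theorem 5).

Section II treats S-LMS, and Section III treats SPU-LMS. Section IV tests the hypotheses on examples, and Section V concludes. The longer proofs are in the appendices.

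## II. Sequential PU-LMS Algorithm

Let $X_k\in\mathbb C^N$ be i.i.d. with $R=E[X_kX_k^H]>0$. The eigenvalues of $R$ are $\lambda_1,\dots,\lambda_N$, with extremes $\lambda_{\min}$ and $\lambda_{\max}$. The desired response is $d_k=W_{\rm opt}^HX_k+n_k$, where $\{n_k\}$ has zero mean and variance $\xi_{\min}$ and is independent of $\{X_k\}$. Matrix inequalities are in the positive semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_S$ the spectral norm.

Partition $\{1,\dots,N\}$ into nonempty subsets $S_1,\dots,S_P$ of arbitrary sizes, and let $\mathcal I_i$ be the coordinate projection onto $S_i$. With $e_k=d_k-W_k^HX_k$ and $i=(k\bmod P)+1$, the S-LMS update is $W_{k+1}=W_k+\mu e_k^*\mathcal I_iX_k$, where $\mu>0$ and $W_0$ is deterministic. LMS is the case $P=1$. The coefficient error $V_k=W_k-W_{\rm opt}$ obeys

$$V_{k+1}=(I-\mu\mathcal I_iX_kX_k^H)V_k+\mu n_k^*\mathcal I_iX_k. \tag{1}$$

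An algorithm *converges in mean square* if, when $n_k\equiv0$, we have $E\|V_k\|^2\to0$ for every $V_0$.

Define

$$A_i=I-\mu\mathcal I_iR,\qquad D_i=\mathcal I_iR\mathcal I_i,\qquad D=\sum_iD_i,\qquad L=\sum_{i>j}\mathcal I_iR\mathcal I_j,$$

$$B=A_P\cdots A_1,\qquad M=\mu^{-1}I+L,\qquad \Delta=2\mu^{-1}I-D.$$

Thus $R=D+L+L^H$, and $R$ is block diagonal when $R=D$.

Suppose that $u_i=A_iu_{i-1}+\mu\mathcal I_iw$ for $i=1,\dots,P$. Step $i$ changes only block $i$, so $\delta=u_P-u_0$ satisfies $\delta=\mu(w-Ru_0-L\delta)$. Hence

$$u_P=Bu_0+M^{-1}w,\qquad B=I-M^{-1}R. \tag{2}$$

In particular, $\mu A_P\cdots A_{i+1}\mathcal I_i=M^{-1}\mathcal I_i$. If $\mu\lambda_{\max}<2$, the spectral radius of $B$ is less than one [8, Th. 2]. We can then define

$$G=\sum_{n\ge0}(B^H)^nRB^n,\qquad\text{so that}\qquad G-B^HGB=R. \tag{3}$$

### A. Analysis: Gaussian Signals, Stability and Misadjustment

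Let $X_k$ be zero-mean circular Gaussian, and put $\Sigma_k=E[V_kV_k^H]$. The odd moments of $X_k$ vanish, and $E[X_kX_k^H\Sigma X_kX_k^H]=R\Sigma R+\mathrm{tr}\{R\Sigma\}R$. Therefore $E|e_k|^2=\xi_{\min}+\mathrm{tr}\{R\Sigma_k\}$, and (1) gives

$$\Sigma_{k+1}=\mathcal T_i(\Sigma_k)+\mu^2\xi_{\min}D_i,\qquad \mathcal T_i(\Sigma)=A_i\Sigma A_i^H+\mu^2\,\mathrm{tr}\{R\Sigma\}D_i. \tag{4}$$

If S-LMS converges in mean square, $\Sigma_k$ approaches a $P$-periodic limit that does not depend on $V_0$. For $\xi_{\min}>0$, the misadjustment at phase $a\in\{0,\dots,P-1\}$ is

$$\mathcal M_a=\lim_{n\to\infty}\mathrm{tr}\{R\Sigma_{nP+a}\}/\xi_{\min}.$$

For a positive definite $Z$, let $\eta(Z)=\mathrm{tr}\{\mu Z(2I-\mu Z)^{-1}\}$ if $\mu Z<2I$, and $\eta(Z)=\infty$ otherwise. Write $\eta=\eta(R)$. The benchmark is the following classical result.

*Theorem 1 ([9]; see also [8, (14), (16)]):* For i.i.d. circular Gaussian inputs, LMS converges in mean square if and only if $\eta<1$. Its misadjustment is then $\eta/(1-\eta)$.

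Equation (4) describes a feedback loop, in which excess error creates gradient noise and gradient noise creates excess error. To open the loop, let $C_k$ be the unique $P$-periodic solution of

$$C_{k+1}=A_iC_kA_i^H+\mu^2D_i, \tag{5}$$

and define the gains $g_a=\mathrm{tr}\{RC_a\}$. By (2),

$$C_0=BC_0B^H+M^{-1}DM^{-H}>0. \tag{6}$$

For LMS the gain is $\eta$. For S-LMS the matrices in (5) do not commute, and the usual diagonalization is unavailable. The next lemma replaces it.

*Lemma 1:* Suppose $\eta\le1$, and let $\epsilon=\|\Delta^{-1/2}(R-D)\Delta^{-1/2}\|$. Then $\epsilon\le1/2$, and the following hold.

1. For every $a$, $g_a\le\eta-\epsilon^4/8$. If $R=D$, then $g_a=\eta$.
2. $M^{-H}GM^{-1}\le(1-\epsilon)^{-1}\Delta^{-1}$ and $G\le(6/\mu)I$.

*Proof:* See Appendix I.

*Theorem 2:* Let the inputs be i.i.d. circular Gaussian with any $R>0$, and let the partition be arbitrary. If LMS converges in mean square at step size $\mu$, then so does S-LMS. Moreover, at every phase $a$,

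$$\mathcal M_a\le\frac{\eta-\epsilon^4/8}{1-\eta+\epsilon^4/8}\le\frac{\eta}{1-\eta}. \tag{7}$$

The misadjustment $\mathcal M_a$ equals that of LMS if and only if $R$ is block diagonal.

*Proof:* By Theorem 1, $\eta<1$. Put $g=\eta-\epsilon^4/8$, so that $g_a\le g<1$ by Lemma 1.

Let $Z_0=C_0$ and $Z_{a+1}=\mathcal T_{a+1}(Z_a)$ for $0\le a<P$. If $Z_a\le C_a$, then $\mathrm{tr}\{RZ_a\}\le g$, and so

$$Z_{a+1}\le A_{a+1}Z_aA_{a+1}^H+g\mu^2D_{a+1}\le C_{a+1}.$$

By induction this holds for all $a$. Iterating the first inequality and using (2) and (6),

$$Z_P\le BC_0B^H+gM^{-1}DM^{-H}=C_0-(1-g)M^{-1}DM^{-H}.$$

Since $D>0$, we obtain $\mathcal T_P\cdots\mathcal T_1(C_0)\le\alpha C_0$ for some $0<\alpha<1$. The maps $\mathcal T_i$ are linear and preserve order, and $\Sigma_0$ is bounded by a multiple of $C_0$. Thus $\Sigma_k\to0$ when $\xi_{\min}=0$.

Now let $\xi_{\min}>0$. The limit does not depend on $V_0$, so take $V_0=0$. If $\Sigma_k\le\xi_{\min}C_k/(1-g)$, then

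$$\xi_{\min}+\mathrm{tr}\{R\Sigma_k\}\le\frac{\xi_{\min}}{1-g},$$

and (4) and (5) give the same bound on $\Sigma_{k+1}$. The bound therefore holds for all $k$, which proves (7).

If $R\ne D$, then $\epsilon>0$ and the last inequality in (7) is strict. If $R=D$, every $g_a$ equals $\eta$. Then $\xi_{\min}C_k/(1-\eta)$ solves (4), and $\mathcal M_a=\eta/(1-\eta)$. ∎

*Remark 1:* For real Gaussian signals, $\mathcal T_i$ has the additional term $\mu^2\mathcal I_iR\Sigma R\mathcal I_i$, which is at most $\mu^2\mathrm{tr}\{R\Sigma\}D_i$. The same proof gives mean-square convergence when $2\eta<1$. This includes the range $\mu<2/(3\,\mathrm{tr}\{R\})$ that Feuer and Weinstein [7] obtained for LMS.

### B. Analysis: Gaussian Signals, Rate of Convergence

The bound in [8, Th. 3] concerns the mean and gives a decrease per cycle of order $\mu\lambda_{\min}^2/(P^3\lambda_{\max})$. The following bound concerns the mean square, and it contains neither $P^3$ nor the eigenvalue spread.

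*Theorem 3:* Let the inputs be i.i.d. circular Gaussian, with $\eta<1$ and $n_k\equiv0$. Put $\beta=6/(\mu(1-\eta))$. Then S-LMS satisfies

$$\sum_{k\ge0}E|e_k|^2\le P\beta\|V_0\|^2,\qquad E|e_{nP}|^2\le\beta\left(1-\frac{\mu\lambda_{\min}(1-\eta)}{6}\right)^n\|V_0\|^2 .$$

*Proof:* Let $J_a=\sum_n\mathrm{tr}\{R\Sigma_{nP+a}\}$ and $J=\max_{0\le a<P}J_a$. These are finite by the proof of Theorem 2. Write $\Sigma_k=m_km_k^H+\Sigma'_k$ with $m_k=E[V_k]$, and let $Y_a=\sum_n\Sigma'_{nP+a}$. Since $m_{k+1}=A_im_k$ and $\Sigma_0'=0$, (4) gives

$$Y_{a+1}=A_{a+1}Y_aA_{a+1}^H+\mu^2J_aD_{a+1},\qquad Y_P=Y_0.$$

The periodic solution of such a recursion is a convergent sum of congruences of its forcing terms. Comparison with (5) therefore gives $Y_a\le JC_a$.

Next, $R-A_i^HRA_i=\mu R(2\mathcal I_i-\mu D_i)R\ge0$, so $m_k^HRm_k$ is nonincreasing. By (3) and Lemma 1,

$$J_a\le V_0^HGV_0+Jg_a\le(6/\mu)\|V_0\|^2+\eta J.$$

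Hence $J\le\beta\|V_0\|^2$, which proves the first claim.

As a function of $V_0$, $J_0=V_0^H\Pi V_0$ for a matrix $\Pi$ with $R\le\Pi\le\beta I$. The cycles are i.i.d., so

$$E[V_{(n+1)P}^H\Pi V_{(n+1)P}]=E[V_{nP}^H(\Pi-R)V_{nP}]\le(1-\lambda_{\min}/\beta)\,E[V_{nP}^H\Pi V_{nP}].$$

The second claim follows. ∎

*Remark 2:* The order $\mu\lambda_{\min}$ cannot be improved in general, because $B=I-\mu R$ when $R=D$.

### C. Analysis: Non-Gaussian Signals

We now replace the Gaussian hypothesis by a fourth-moment condition that is standard in least-squares stochastic approximation [3]:

$$E\left[\|X_k\|^2X_kX_k^H\right]\le\theta R. \tag{8}$$

Under (8), noiseless LMS decreases $E\|V_k\|^2$ by at least $\mu(2-\mu\theta)E[V_k^HRV_k]$ per iteration, so it converges for $\mu<2/\theta$. A scalar input of constant modulus shows that this range cannot be enlarged.

*Theorem 4:* Let the inputs be i.i.d., real or complex, and satisfy (8). If $\mu\le1/(2\theta)$, then S-LMS converges in mean square for every partition. With $n_k\equiv0$,

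$$E|e_{nP}|^2\le\frac6\mu\left(1-\frac{\mu\lambda_{\min}}{84}\right)^n\|V_0\|^2 .$$

*Proof:* See Appendix II.

## III. Stochastic PU-LMS Algorithm

In SPU-LMS the index $i$ in (1) is uniform on $\{1,\dots,P\}$, independently across iterations and of the signals.

### A. Analysis: Gaussian Signals, Arbitrary Correlation Matrix

Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $R$. Let $\mathcal B$ be the space of Hermitian matrices that are block diagonal for the partition. Define

$$q_R(Y)=\sum_{a,b}\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}|v_a^HYv_b|^2,\qquad \gamma=\sup_{Y\in\mathcal B}\left\{2\,\mathrm{tr}\{Y\}-\|Y\|^2+\mu q_R(Y)\right\}-N. \tag{9}$$

*Theorem 5:* For i.i.d. circular Gaussian inputs, SPU-LMS converges in mean square if and only if $\gamma<1$. Its misadjustment is then $\gamma/(1-\gamma)$. The number $\gamma$ does not increase when the partition is refined, and

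$$\tfrac12\mu\,\mathrm{tr}\{R\}\le\gamma\le\eta(D)\le\eta(R). \tag{10}$$

*Proof:* See Appendix III.

LMS converges in mean square when $\mu\,\mathrm{tr}\{R\}<1$. By (10), the step-size limit of SPU-LMS is therefore at least that of LMS and at most twice as large.

## IV. Discussion and Examples

For circular Gaussian inputs, Theorems 2 and 5 show that neither schedule loses stability or steady-state output accuracy relative to LMS. The two schedules need different proofs because the bound $\eta(D)$ in (10) is false for the gains of S-LMS. For instance, take $N=P=2$, $\mu=1$, $R_{11}=0.1$, $R_{12}=0.15$, and $R_{22}=0.5$. Solving (5) gives $g_0\approx0.396$, whereas $\eta(D)\approx0.386$ and $\eta(R)\approx0.405$.

### A. Examples

*Example 1 (Equal powers):* Let the inputs be circular Gaussian with $D=\sigma^2I$. This is the case when all inputs have equal power and one coefficient is updated at a time. Then

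$$\mathcal T_i(R^{-1})=R^{-1}-\mu\left(2-(N+1)\mu\sigma^2\right)\mathcal I_i .$$

This is a form of the invariance behind Adler's over-relaxed Gaussian sampler [1]. If $(N+1)\mu\sigma^2\ge2$, then $\mathcal T_i(R^{-1})\ge R^{-1}$, and there is no convergence. Otherwise (5) has the constant solution $\mu\sigma^2R^{-1}/(2-\mu\sigma^2)$, its gain is below one, and the argument of Theorem 2 applies. Averaging over $i$ handles SPU-LMS.

Both algorithms therefore converge exactly when $\mu<2/((N+1)\sigma^2)$, and

$$\Sigma_k\to\frac{\mu\sigma^2\xi_{\min}}{2-(N+1)\mu\sigma^2}\,R^{-1}.$$

As $R$ approaches rank one, the step-size limit of LMS tends to $1/(N\sigma^2)$. Partial updating thus enlarges the range by a factor approaching $2N/(N+1)$, so the factor of two after Theorem 5 is sharp.

The comparison (7) does not extend to the coefficient error. For fixed $\mu<1/(N\sigma^2)$, the limit above is unbounded as $\lambda_{\min}\to0$. The LMS limit $\mu\xi_{\min}(2I-\mu R)^{-1}/(1-\eta)$ stays bounded.

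*Example 2 (Non-Gaussian input):* Let $N=P=2$, and let $X_k$ equal $[0\ \ 1]^T$ or $[\sqrt3/2\ \ 1/2]^T$ with equal probability. Multiplying by an independent uniform phase makes $X_k$ zero mean and circular without changing $X_kX_k^H$. Here $\theta=1$, so LMS converges for all $\mu<2$.

Take $\mu=2$, $n_k\equiv0$, and real $V_0$. The two S-LMS steps act on $(\Sigma_{11},\sqrt3\,\Sigma_{12},\Sigma_{22})^T$ through

$$T_1=\frac18\begin{bmatrix}5&2&3\\0&2&-6\\0&0&8\end{bmatrix},\qquad T_2=\frac18\begin{bmatrix}8&0&0\\-6&-2&0\\3&-2&5\end{bmatrix}.$$

Since $\det(I-T_2T_1)=-9/128<0$, the product has a real eigenvalue greater than one. The determinant remains negative for $\mu$ slightly below 2. At those step sizes LMS converges in mean square and S-LMS diverges.

*Example 3 (Repeated subsets):* Convergence in the mean survives when subsets are visited several times per period [8, Remark 1]. Convergence in mean square need not. Take circular Gaussian inputs with $R_{11}=1$, $R_{12}=0.1$, $R_{22}=0.02$, and let $\mu=0.9$ and $n_k\equiv0$. LMS converges because $\mu\,\mathrm{tr}\{R\}<1$. Update the first coefficient $m$ times, then the second $m$ times, and repeat.

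Write $V=[y_1\ \ y_2]^T$ and $u=y_1+0.1y_2$. During the first run $y_2$ is fixed, $E[uy_2^*]\to0$, and (4) gives

$$E|u|^2\leftarrow0.82\,E|u|^2+0.0081\,E|y_2|^2 .$$

Hence $E|y_1|^2\to0.055\,E|y_2|^2$ as $m\to\infty$. During the second run, $y_2+5y_1$ likewise becomes uncorrelated with $y_1$, and $E|y_2|^2$ tends to a multiple of $E|y_1|^2$ with factor at least 25. The period map thus tends to a rank-one map with eigenvalue at least $1.375$. The algorithm diverges for all large $m$.

## V. Conclusion and Future Work

For i.i.d. circular Gaussian input vectors, the comparison of S-LMS with LMS in [8] has been carried from the mean to the mean square, with no loss in step size and no restriction on the correlation matrix or the partition. Under the same model, the stability condition and misadjustment of SPU-LMS have been determined exactly.

Several questions remain open. For real Gaussian signals, Remark 1 covers only part of the LMS range. The best constant in Theorem 4 is at least $1/2$ and, by Example 2, less than 2. Finally, tapped delay lines produce dependent input vectors, and the present proofs do not apply to them.

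## Appendix I: Proof of Lemma 1

A cyclic relabeling of the subsets changes neither $\eta$ nor $\epsilon$, so it suffices to treat $g_0$. We repeatedly use the fact that $\mathrm{Re\,tr}\{YZ\}=0$ when $Y$ is Hermitian and $Z$ is skew-Hermitian.

*Step 1: Normalization.* Since $\eta\le1$, we have $\mu\lambda_{\max}\le1$ and $\Delta\ge\mu^{-1}I$. For any $Z$, write $\tilde Z=\Delta^{-1/2}Z\Delta^{-1/2}$. Put

$$F=\tilde L+\tilde L^H,\qquad K=\tilde L-\tilde L^H,\qquad t=\mathrm{tr}\{\tilde D\}.$$

Then $\tilde R=\tilde D+F$ and $2\tilde M=I+K+\tilde R$. Introduce the real inner product $\langle Y,Z\rangle_w=\mathrm{Re\,tr}\{Y\tilde RZ^H\}$, with norm $\|\cdot\|_w$.

Because $\tilde L$ is strictly block lower triangular, $\mathrm{tr}\{\tilde L^j\}=\mathrm{tr}\{\tilde D\tilde L^j\}=0$ for $j\ge1$. Consequently,

$$\mathrm{tr}\{\tilde R\}=t,\qquad \|K\|=\|F\|=\epsilon,\qquad \mathrm{tr}\{\tilde RF\}=\epsilon^2 .$$

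With $\tau=\mathrm{Re\,tr}\{\tilde L^H\tilde L^2\}$, expansion also gives $\mathrm{tr}\{K^2F\}=-2\tau$ and $\mathrm{tr}\{\tilde R(F^2+K^2)\}=4\tau$. Therefore

$$-2\,\mathrm{tr}\{K^2F\}=\|F\|_w^2-\|K\|_w^2. \tag{11}$$

*Step 2: A lower bound on $\eta$.* We have $2\mu^{-1}I-R=\Delta^{1/2}(I-F)\Delta^{1/2}$. Hence $F<I$ and $\eta=\mathrm{tr}\{\tilde R(I-F)^{-1}\}$.

Let $F$ have eigenvalues $f_j$ and orthonormal eigenvectors $\phi_j$. The weights $\phi_j^H\tilde R\phi_j/t$ form a probability distribution, under which $f_j$ has mean $\epsilon^2/t<1$. Jensen's inequality, applied to $f^2$ and to $1/(1-f)$, gives

$$\|F\|_w^2\ge\frac{\epsilon^4}{t},\qquad \eta\ge\frac{t^2}{t-\epsilon^2}=t+\epsilon^2+\frac{\epsilon^4}{t-\epsilon^2}. \tag{12}$$

Since $t^2\ge4\epsilon^2(t-\epsilon^2)$ and $\eta\le1$, it follows that

$$\epsilon\le\tfrac12,\qquad t+\epsilon^2\le1. \tag{13}$$

*Step 3: The dual equation.* Let $Q=\Delta^{1/2}M^{-H}GM^{-1}\Delta^{1/2}$ and $\Gamma=Q-I$. By (3) and (6), $g_0=\mathrm{tr}\{Q\tilde D\}$. Since $MB=M-R$, (3) becomes

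$$\tilde M^HQ\tilde M-(\tilde M-\tilde R)^HQ(\tilde M-\tilde R)=\tilde R.$$

Substituting $2\tilde M=I+K+\tilde R$ yields

$$(I-K)Q\tilde R+\tilde RQ(I+K)=2\tilde R .$$

Define $U=(I-K)Q-I=\Gamma-KQ$. The last equation says that $U\tilde R$ is skew-Hermitian. So is $\Omega=\tilde R^{-1/2}U\tilde R^{1/2}$. Put

$$x=\|\Gamma+F\|,\qquad y=\|\Omega\|,\qquad z=\|\Gamma\|_w .$$

*Step 4: Three consequences of skew symmetry.* First, $\mathrm{Re\,tr}\{QU\tilde R\}=0$. As $QKQ$ is skew-Hermitian, this reads $\mathrm{tr}\{Q^2\tilde R\}=\mathrm{tr}\{Q\tilde R\}$, or equivalently $\mathrm{tr}\{\Gamma\tilde R\}=-z^2$. Using $\tilde D=\tilde R-F$, we obtain

$$g_0=t-z^2-\mathrm{tr}\{\Gamma F\}. \tag{14}$$

Second, $\mathrm{tr}\{U^2\}=\mathrm{tr}\{\Omega^2\}=-y^2$. As $Q\Gamma$ is Hermitian, the cross terms in $(\Gamma-KQ)^2$ have purely imaginary trace. Thus

$$\|\Gamma\|^2+y^2=-\mathrm{tr}\{KQKQ\}=\epsilon^2-2\,\mathrm{tr}\{K^2\Gamma\}-\mathrm{tr}\{K\Gamma K\Gamma\}. \tag{15}$$

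Third, $K=\Gamma-(U+K\Gamma)$, and this decomposition is orthogonal. Indeed, $\langle U,\Gamma\rangle_w=\mathrm{Re\,tr}\{U\tilde R\,\Gamma\}=0$ and $\langle K\Gamma,\Gamma\rangle_w=\mathrm{Re\,tr}\{K\,\Gamma\tilde R\Gamma\}=0$. Also $\|U\|_w=\|\tilde R^{1/2}\Omega\|\le\sqrt t\,y$ and $\|K\Gamma\|_w\le\epsilon z$. By the Cauchy–Schwarz inequality and (13),

$$\|K\|_w^2\le z^2+(\sqrt t\,y+\epsilon z)^2\le z^2+(t+\epsilon^2)(y^2+z^2)\le y^2+2z^2. \tag{16}$$

*Step 5: Proof of part 1.* Insert $2\,\mathrm{tr}\{\Gamma F\}=x^2-\|\Gamma\|^2-\epsilon^2$ in (14), and eliminate $\|\Gamma\|^2$ by (15). This gives

$$2(t+\epsilon^2-g_0)=x^2+y^2+2z^2+2\,\mathrm{tr}\{K^2\Gamma\}+\mathrm{tr}\{K\Gamma K\Gamma\}.$$

By (11) and (16),

$$2\,\mathrm{tr}\{K^2\Gamma\}=2\,\mathrm{tr}\{K^2(\Gamma+F)\}+\|F\|_w^2-\|K\|_w^2\ge-2\epsilon^2x+\|F\|_w^2-y^2-2z^2 .$$

In addition, $|\mathrm{tr}\{K\Gamma K\Gamma\}|\le\|K\Gamma\|^2\le\epsilon^2(x+\epsilon)^2$. Therefore

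$$2(t+\epsilon^2-g_0)\ge\|F\|_w^2+(1-\epsilon^2)x^2-2\epsilon^2(1+\epsilon)x-\epsilon^4\ge\|F\|_w^2-\frac{2\epsilon^4}{1-\epsilon},$$

where the last step minimizes over $x$. Combining this with (12),

$$\eta-g_0\ge\epsilon^4\left[\frac1{t-\epsilon^2}+\frac1{2t}-\frac1{1-\epsilon}\right].$$

By (13),

$$\frac1{t-\epsilon^2}\ge1+2\epsilon^2,\qquad \frac1{2t}\ge\frac{1+\epsilon^2}2,\qquad \frac1{1-\epsilon}\le1+\epsilon+2\epsilon^2 .$$

The bracket is thus at least $(1-\epsilon)^2/2\ge1/8$. If $R=D$, then $F=K=0$, (15) gives $\Gamma=0$, and $g_0=t=\eta$.

*Step 6: Proof of part 2.* By (15), $\|\Gamma\|\le\|KQ\|\le\epsilon(1+\|\Gamma\|)$. Hence $Q\le(1-\epsilon)^{-1}I$, which is the first inequality.

Since $s^2\le s/(2-s)$ on $[0,2)$, we have $2\mu^2\|L\|^2\le\mu^2\|R\|^2\le\eta\le1$. Thus $\|M\|_S\le(1+2^{-1/2})/\mu$. Together with $\Delta^{-1}\le\mu I$ and $\epsilon\le1/2$, this gives $\|G\|_S\le2(1+2^{-1/2})^2/\mu<6/\mu$. ∎

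## Appendix II: Proof of Theorem 4

Let $X$ be a copy of $X_k$ that is independent of the input sequence. By (8), $(\mathrm{tr}\{R\})^2\le E\|X\|^4\le\theta\,\mathrm{tr}\{R\}$. Hence $\mathrm{tr}\{R\}\le\theta$ and $E\|X\|^4\le\theta^2$. In particular $\eta\le1/3$, so Lemma 1, which is a statement about matrices only, applies.

Put $b=1-\mu\theta/\sqrt2$, $d=\|D\|_S$, and $f=\|R-D\|$. Then $d^2+f^2\le\|R\|^2\le\theta^2$ and $\epsilon\le\mu f/(2-\mu d)$. Part 2 of the lemma gives

$$\|M^{-H}GM^{-1}\|_S\le\frac{\mu}{2-\mu d-\mu f}\le\frac{\mu}{2b}. \tag{17}$$

Consider the first cycle, and define

$$\delta=V_P-V_0,\qquad w=\sum_{i=1}^P\mathcal I_i(R-X_{i-1}X_{i-1}^H)V_{i-1}.$$

By (2), $V_P=BV_0+M^{-1}w$. The vector $\mu\mathcal I_iw$ is $\mathcal I_i\delta$ minus its conditional mean given the past. Hence $E[w]=0$ and $\mu^2E\|w\|^2\le E\|\delta\|^2<\infty$.

Let $\mathcal I_{<i}=\sum_{j<i}\mathcal I_j$, so that $V_{i-1}=V_0+\mathcal I_{<i}\delta$. Since $X_{i-1}$ is independent of $V_{i-1}$, it may be replaced by $X$ in the $i$th term of $E\|\delta\|^2$:

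$$E\|\delta\|^2=\mu^2E\sum_i\|\mathcal I_iX\|^2\left|X^HV_0+X^H\mathcal I_{<i}\delta\right|^2 .$$

Now $|X^H\mathcal I_{<i}\delta|\le\|\mathcal I_{<i}X\|\,\|\delta\|$ and $\sum_i\|\mathcal I_iX\|^2\|\mathcal I_{<i}X\|^2\le\|X\|^4/2$. Minkowski's inequality and (8) yield

$$(E\|\delta\|^2)^{1/2}\le\mu(\theta V_0^HRV_0)^{1/2}+\frac{\mu\theta}{\sqrt2}(E\|\delta\|^2)^{1/2}.$$

Consequently $E\|w\|^2\le\theta V_0^HRV_0/b^2$. By (3) and (17),

$$E[V_P^HGV_P]\le V_0^HGV_0-\left(1-\frac{\mu\theta}{2b^3}\right)V_0^HRV_0 .$$

For $\mu\theta\le1/2$ we have $b^3>0.27$, so the factor in parentheses exceeds $1/14$. Since $R\le G\le(6/\mu)I$, the right side is at most $(1-\mu\lambda_{\min}/84)V_0^HGV_0$. Applying this conditionally to each cycle proves the stated bound. Mean-square convergence follows because $R>0$ and each step acts on $\Sigma_k$ by a bounded linear map. ∎

## Appendix III: Proof of Theorem 5

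Refining the partition shrinks $\mathcal B$, so it cannot increase $\gamma$. The choice $Y=I$ in (9) gives the first inequality in (10).

For the second inequality we use the variational formula for the parallel sum [2], which is checked entrywise in the eigenbasis of $R$:

$$q_R(Y)=\min_Z\left[\mathrm{tr}\{Z^HRZ\}+\mathrm{tr}\{(Y-Z)R(Y-Z)^H\}\right].$$

When $Y$ and $Z$ are block diagonal, the bracket is unchanged if $R$ is replaced by $D$. For $Y\in\mathcal B$, the minimizer for $q_D(Y)$ is block diagonal. Thus

$$q_R(Y)\le q_D(Y)\le\tfrac12\|D\|_S\|Y\|^2,\qquad Y\in\mathcal B. \tag{18}$$

Suppose $\mu D<2I$. Replacing $q_R$ by $q_D$ in (9) and maximizing entrywise in an eigenbasis of $D$ gives $\gamma\le\eta(D)$. If that basis is chosen block by block, the eigenvalues of $D$ are the diagonal entries of $R$. Convexity of $s/(2-s)$ then gives $\eta(D)\le\eta(R)$. If $\mu D<2I$ fails, both quantities are infinite. This proves (10).

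Let $\mathcal D(Y)=\sum_i\mathcal I_iY\mathcal I_i$ and $\mathcal L(Y)=RY+YR$. Averaging (4) over $i$ gives $\Sigma_{k+1}=\mathcal T(\Sigma_k)+\mu^2\xi_{\min}D/P$, with the order-preserving map

$$\mathcal T(\Sigma)=\Sigma-\frac\mu P\mathcal L(\Sigma)+\frac{\mu^2}P\left[\mathcal D(R\Sigma R)+\mathrm{tr}\{R\Sigma\}D\right].$$

If $\mu\,\mathrm{tr}\{R\}\ge2$, then $\mathrm{tr}\{\mathcal T(\Sigma)\}\ge\mathrm{tr}\{\Sigma\}$ for $\Sigma\ge0$, so there is no convergence. In this case $\gamma\ge1$ by (10), as the theorem requires. We may therefore assume $\mu\|D\|_S<2$.

The operator $\mathcal K(Y)=\mathcal D(R\mathcal L^{-1}(Y)R)$ on $\mathcal B$ is self-adjoint for the trace inner product and has quadratic form $q_R$. It preserves positive semidefiniteness, as does $\mathcal L^{-1}$, and $\mathcal K(I)=D/2$. By (18), $\mu\mathcal K$ has norm less than one. Maximizing the quadratic in (9) gives

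$$\gamma=\mathrm{tr}\{(\mathrm{id}-\mu\mathcal K)^{-1}(I)\}-N=\tfrac12\mathrm{tr}\{Z\},\qquad Z=\sum_{n\ge0}(\mu\mathcal K)^n(\mu D)>0 .$$

Let $C=\mathcal L^{-1}(Z)>0$. Then $\mathrm{tr}\{RC\}=\gamma$ and $\mathcal L(C)-\mu\mathcal D(RCR)=\mu D$. Hence

$$\mathcal T(C)=C-\frac{\mu^2}{P}(1-\gamma)D .$$

If $\gamma\ge1$, then $\mathcal T^n(C)\ge C$ for all $n$, and there is no convergence. If $\gamma<1$, then $\mathcal T(C)\le\alpha C$ for some $\alpha<1$, and the algorithm converges. The fixed point is then $\xi_{\min}C/(1-\gamma)$, which gives the stated misadjustment. ∎
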